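# On the facets of the disjunctive relaxation of a cardinality-constrained tableau: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim, Tawarmalani and Richard relax a simplex tableau of a cardinality-constrained linear program to a union of sets, each cut from the nonnegative orthant by one inequality that excludes the origin. They prove that the nontrivial facet-defining inequalities of its closed convex hull are exactly those induced by label-connected feasible spanning trees of a bipartite graph. We give a short, self-contained proof under the same two normalizing assumptions. One ratio test per disjunct shows that the tight edges with a given label form a complete bipartite graph. The tree can therefore be built in a single pass, one label at a time. We also recover their separation of the basic solution through a transportation problem and their procedure for strengthening a valid inequality to a facet.

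**Keywords** Cardinality constraints · Disjunctive cuts · Facets · Spanning trees · Transportation problem

**Mathematics Subject Classification** 90C11 · 90C57 · 90C35

## 1 Introduction

A *cardinality constraint* limits the number of nonzero entries in a vector of decision variables. Such constraints arise, for instance, in portfolio selection [4] and in subset selection for regression [3]. A *cardinality-constrained linear program* (CCLP) has the form

$$\max\{c^{\mathsf T}x \mid Ax\le b,\ x\ge 0,\ \operatorname{card}(x_J)\le K\},$$

where $\operatorname{card}(x_J)$ counts the nonzero variables with index in $J$.

Several families of cutting planes for these problems avoid auxiliary binary variables. Inequalities from knapsack relaxations are developed in [6]. For complementarity constraints, a tableau cut appears in [8], and the convex hull of the underlying two-term disjunction is described in [10]. The general form of a disjunctive cut, with nonnegative multipliers for each disjunct, is due to Balas [1].

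Kim, Tawarmalani and Richard [9] treat any number of disjuncts. Their main result identifies the nontrivial facets of the disjunctive hull with the extreme points of an explicit polyhedron, and shows that these facets are induced by label-connected feasible spanning trees [9, Theorem 1, Proposition 14 and Theorem 3]. They also obtain a separation result [9, Theorem 2] and a strengthening algorithm [9, Theorem 4]. We are not aware of another proof of their characterization.

In this paper, we prove all four theorems without using any result of [9]. The statements, the graph and the algorithm are theirs. Our contribution is the shorter argument.

Several of its ingredients have precedents. The computation in [9, Lemma 2], which compares two tight edges with the same label, is a local form of part 2 of our Lemma 1. The interval in which we choose a multiplier appears in [9, (25)], where it is used for labels absent from a given tree. The simultaneous rescaling of a set of coefficients comes from [9, Proposition 16 and Appendix]. The link between spanning trees and extreme points of dual transportation polyhedra is classical; see [2]. Dimensions are computed by counting components of an equality graph in [5, Proposition 17]. Qu and Lee [12, Theorem 6] use connectivity of such a graph to recognize facets of a different disjunctive hull.

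Section 2 outlines the argument, and Sect. 3 defines the relaxation. Section 4 characterizes its facets. Sections 5, 6 and 7 treat the transportation problem, label-connected trees and the algorithm, respectively. Section 8 concludes.

## 2 Overview of results

The variables are the nodes of a complete bipartite graph. A valid inequality satisfies one constraint for each edge, and the labels of an edge are the disjuncts that give rise to its constraint.

Lemma 1 attaches to each disjunct $l$ a multiplier $u_l$ and the set $S_l$ of variables on which the inequality agrees with $u_l$ times the row of that disjunct. The multipliers certify validity, which yields generators of the hull in Proposition 1. Proposition 2 then shows that the codimension of a face defined by an inequality with a negative coefficient is the number of components of its graph of tight edges. Theorems 1 and 2 follow from this count.

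Lemma 1 also shows that the tight edges with label $l$ are exactly the edges inside $S_l$. A growing tree can thus absorb all of $S_l$ in one step and never use label $l$ again. This proves Theorem 3. Theorem 4 follows by repeatedly moving one parameter to the nearer end of an interval.

The proof in [9] enumerates the extreme rays of each disjunct, determines the signs of facet coefficients separately, and removes redundant constraints from the dual cone. It continues with two rank arguments, an isomorphism of face lattices and a description of recession cones. Label-connectivity is then obtained from an exchange lemma and an extremal choice of tree. Here, Lemma 1 and one rank computation take the place of these steps.

We use three textbook facts [13]:

- A finitely generated cone is the intersection of the homogeneous half-spaces containing it (Farkas' lemma).
- A point of a polyhedron is extreme if and only if the normals of its active constraints span the whole space.
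- A linear program with finite optimal value over a polyhedron without lines has an optimal extreme point.

The running time in Theorem 4 also uses Fibonacci heaps [7].

## 3 The disjunctive relaxation of a tableau

Consider a basic feasible solution of the LP relaxation that violates the cardinality constraint. Let $t_k$, $k\in\mathcal N=\{1,\dots,n\}$, be the nonbasic variables. Let $\mathcal L$ index $K+1$ positive basic variables that appear in the cardinality constraint. After scaling, their tableau rows are $v_l=1-\sum_{k\in\mathcal N}f_{lk}t_k$. One of them vanishes in each feasible solution of the CCLP, so $t$ lies in

$$Q=\bigcup_{l\in\mathcal L}Q_l,\qquad Q_l=\Big\{t\in\mathbb R^{\mathcal N}_+\ \Big|\ \sum_{k\in\mathcal N}f_{lk}t_k\ge1\Big\}.$$

A row without a positive coefficient gives an empty disjunct and can be discarded. If no row remains, the CCLP is infeasible.

**Assumption 1** The set $\mathcal L$ is nonempty, and every row has a positive coefficient.

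Let $\mathcal N_0=\mathcal N\cup\{0\}$ and $f_{l0}=-1$. As in [9], we study the homogenization

$$Q^0_l=\{t\in\mathbb R^{\mathcal N_0}_+\mid f_l^{\mathsf T}t\ge0\},\qquad Q^0=\bigcup_{l\in\mathcal L}Q^0_l,\qquad C=\operatorname{cl\,conv}(Q^0).$$

Since $Q_l\neq\emptyset$, the set $Q^0_l$ is the closed cone generated by $Q_l\times\{1\}$. Hence $\beta^{\mathsf T}t\ge0$ is valid for $C$ if and only if $\sum_{k\in\mathcal N}\beta_kt_k\ge-\beta_0$ is valid for $Q$. The basic solution corresponds to the unit vector $e_0$. We call the inequalities $t_k\ge0$ and their positive multiples *trivial*.

Suppose that $\max_l f_{lk}=0$ for some $k$. Then $e_k\in Q^0$, and setting $t_k$ to zero keeps every point in its disjunct. Thus $C$ is the product of a half-line with the cone obtained by deleting column $k$. We may therefore make the second assumption of [9].

**Assumption 2** The sets $\mathcal I_+=\{i\mid \max_l f_{li}>0\}$ and $\mathcal I_-=\{j\mid \max_l f_{lj}<0\}$ partition $\mathcal N_0$.

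Both assumptions hold from now on. Note that $\mathcal I_+\ne\emptyset$ and $0\in\mathcal I_-$. The letters $i$ and $j$ always denote elements of $\mathcal I_+$ and $\mathcal I_-$, respectively.

## 4 Generators and facets of $\operatorname{cl\,conv}(Q^0)$

Let $G$ be the complete bipartite graph with sides $\mathcal I_+$ and $\mathcal I_-$. For each edge $ij$, define

$$w_{ij}=\min\Big\{-\frac{f_{lj}}{f_{li}}\ \Big|\ l\in\mathcal L,\ f_{li}>0\Big\}>0,\qquad r^{ij}=e_j+w_{ij}e_i .$$

Every $l$ with $f_{li}>0$ that attains this minimum is a *label* of $ij$. Let

$$B_1=\{\beta\mid \beta_j+w_{ij}\beta_i\ge0\ \ \forall ij,\quad \beta_i\ge0\ \ \forall i\},$$

$$B_2=\{\beta\mid \beta_j+w_{ij}\beta_i\ge0\ \ \forall ij,\quad \beta_0=-1\}.$$

An edge is *tight* for $\beta$ if $\beta_j+w_{ij}\beta_i=0$. The graph with node set $\mathcal N_0$ formed by the tight edges is denoted by $G_\beta$.

We call $\beta\in B_1$ a *cut* if it has a negative entry. A single negative $\beta_j$ forces $\beta_i\ge-\beta_j/w_{ij}>0$ for every $i$. Hence cuts are positive on $\mathcal I_+$, and every point of $B_2$ is a cut.

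**Lemma 1** *For $\beta\in B_1$ and $l\in\mathcal L$, let*

$$u_l=\min\{\beta_i/f_{li}\mid f_{li}>0\}\ge0,\qquad S_l=\{k\in\mathcal N_0\mid\beta_k=u_lf_{lk}\}.$$

1. *It holds that $\beta\ge u_lf_l$.*
2. *If $\beta$ is a cut, then an edge is tight and has label $l$ if and only if both of its ends lie in $S_l$.*

*Proof* Consider an edge $ij$ with $f_{li}>0$. Since $f_{lj}<0$, the definitions of $B_1$ and $w_{ij}$ give

$$\frac{\beta_j}{f_{lj}}\ \le\ \frac{w_{ij}\beta_i}{-f_{lj}}\ \le\ \frac{\beta_i}{f_{li}}.\tag{1}$$

This holds in particular for an $i$ that attains $u_l$. Therefore, for all such edges,

$$\frac{\beta_j}{f_{lj}}\ \le\ u_l\ \le\ \frac{\beta_i}{f_{li}}.\tag{2}$$

This proves part 1 except at nodes $i$ with $f_{li}\le0$. At those nodes, $\beta_i\ge0\ge u_lf_{li}$.

Now let $\beta$ be a cut, so that every $\beta_i$ is positive. A node $i$ with $f_{li}\le0$ lies neither in $S_l$ nor on an edge with label $l$. For $f_{li}>0$, equality throughout (1) means that $ij$ is tight and has label $l$. Equality throughout (2) means that $i,j\in S_l$. The two conditions are equivalent because the chains have the same outer terms. □

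**Proposition 1** *The cone $C$ is generated by the vectors $e_i$ and $r^{ij}$, and $\beta^{\mathsf T}t\ge0$ is valid for $C$ if and only if $\beta\in B_1$. Moreover, $C$ is full-dimensional.*

*Proof* We have $e_i\in Q^0_l$ whenever $f_{li}>0$, and $r^{ij}\in Q^0_l$ whenever $l$ is a label of $ij$. So these vectors lie in $C$. A vector $\beta$ has nonnegative product with all of them exactly when $\beta\in B_1$. In that case, Lemma 1 gives $\beta^{\mathsf T}t\ge u_lf_l^{\mathsf T}t\ge0$ on every $Q^0_l$, so the inequality is valid for $C$. The first sentence now follows from Farkas' lemma. Finally, the vectors $e_i$ and $r^{ij}$ span $\mathbb R^{\mathcal N_0}$. □

For $\beta\in B_1$, let $F_\beta=\{t\in C\mid\beta^{\mathsf T}t=0\}$. Since $\dim C=n+1$, the facets are the faces of dimension $n$.

**Proposition 2** *Let $\beta$ be a cut, and let $\kappa$ be the number of components of $G_\beta$. Then $F_\beta$ is generated by the vectors $r^{ij}$ of the tight edges, and $\dim F_\beta=n+1-\kappa$.*

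*Proof* A face of $C$ is generated by the generators it contains. Since $\beta_i>0$, no $e_i$ lies in $F_\beta$. This proves the first claim.

Both ends of a tight edge have nonzero coefficients. Multiply coordinate $k$ by $\beta_k$ for each node $k$ on a tight edge. This preserves rank and turns each tight $r^{ij}$ into $\beta_j(e_j-e_i)$. A vector is orthogonal to all these differences if and only if it is constant on each component of $G_\beta$. Their rank is therefore $n+1-\kappa$. □

**Theorem 1** *Every nontrivial facet-defining inequality of $C$ is positive on $\mathcal I_+$ and negative on $\mathcal I_-$, and can thus be scaled so that $\beta_0=-1$. For $\beta$ with $\beta_0=-1$, the following are equivalent:*

1. *$\beta^{\mathsf T}t\ge0$ is facet-defining for $C$;*
2. *$\beta\in B_2$ and $G_\beta$ is connected;*
3. *$\beta$ is an extreme point of $B_2$.*

*Proof* Suppose that $\beta\ge0$ defines a facet, and choose $k$ with $\beta_k>0$. The facet lies in the hyperplane $t_k=0$, so the inequality is trivial. Nontrivial facets are therefore defined by cuts.

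By Proposition 2, a cut defines a facet if and only if $G_\beta$ is connected. In that case each $j$ lies on a tight edge, so $\beta_j=-w_{ij}\beta_i<0$. This proves the sign pattern and the equivalence of 1 and 2.

The constraints of $B_2$ that are active at $\beta\in B_2$ have as normals $e_0$ and the tight $r^{ij}$. The latter are orthogonal to $\beta$, whereas $e_0$ is not. By Proposition 2, the total rank is $n+2-\kappa$. It equals $n+1$ exactly when $\kappa=1$, so 2 and 3 are equivalent. □

*Example 1* Order the variables as $(t_1,\dots,t_5,t_0)$, and let

$$f_1=(2,4,1,-7,-8,-1),\qquad f_2=(1,2,3,-3,-3,-1).$$

Then $\mathcal I_+=\{1,2,3\}$ and $\mathcal I_-=\{4,5,0\}$. The weights are $w_{10}=\frac12$, $w_{20}=\frac14$, $w_{30}=\frac13$, $w_{14}=w_{15}=3$, $w_{24}=w_{25}=\frac32$ and $w_{34}=w_{35}=1$. Edges $10$ and $20$ have label 1, and the others have label 2.

The vector $\beta^\theta=(2,4,\theta,-\theta,-\theta,-1)$ lies in $B_2$ exactly when $3\le\theta\le6$. For $3<\theta<6$, the tight edges are $10$, $20$, $34$ and $35$, so there are two components. At $\theta=3$ and $\theta=6$, the components are joined and we obtain facets. □

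## 5 The transportation formulation

Let $c_{ij}=\log w_{ij}$ and

$$D_2=\{\delta\in\mathbb R^{\mathcal N_0}\mid \delta_j-\delta_i\le c_{ij}\ \ \forall ij,\quad\delta_0=0\}.$$

Define $\beta(\delta)$ by $\beta_i=\exp(\delta_i)$ and $\beta_j=-\exp(\delta_j)$. This maps $D_2$ bijectively onto the points of $B_2$ that are negative on $\mathcal I_-$. The constraint of edge $ij$ is active at $\delta$ exactly when $ij$ is tight for $\beta(\delta)$.

Given positive supplies $s_i$ and demands $d_j$ with a common sum $\sigma$, consider

$$\max\Big\{\sum_jd_j\delta_j-\sum_is_i\delta_i\ \Big|\ \delta\in D_2\Big\}.\tag{3}$$

This is the dual of the transportation problem on $G$ with costs $c_{ij}$, normalized by $\delta_0=0$.

**Theorem 2** *Problem (3) has an optimal extreme point. For every $\delta\in D_2$, the inequality $\beta(\delta)^{\mathsf T}t\ge0$ separates $e_0$ from $Q^0$. It is facet-defining for $C$ if and only if $\delta$ is an extreme point of $D_2$. Every nontrivial facet of $C$ arises from the unique optimal solution of (3) for suitable supplies and demands.*

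*Proof* The inequality is valid by Proposition 1, and $e_0$ violates it because $\beta_0=-1$. The active normals at $\delta$ are $e_0$ and the tight differences $e_j-e_i$. The differences have rank $n+1-\kappa$ and are orthogonal to the all-ones vector, whereas $e_0$ is not. Hence $\delta$ is extreme exactly when $G_{\beta(\delta)}$ is connected, and Theorem 1 applies.

The set $D_2$ is nonempty: take $\delta$ to be zero on $\mathcal I_-$ and large on $\mathcal I_+$. It contains no line because $G$ is connected. The objective equals $\sum_{ij}(s_id_j/\sigma)(\delta_j-\delta_i)$ and is therefore bounded above. So an optimal extreme point exists.

Finally, write a given nontrivial facet as $\beta(\delta^*)$. Take a spanning tree $T$ of its tight graph, and use the degrees in $T$ as supplies and demands. The objective becomes $\sum_{ij\in T}(\delta_j-\delta_i)\le\sum_{ij\in T}c_{ij}$, with equality only at $\delta^*$. □

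*Remark 1* In [9, Theorem 2], the point to be separated is $e_0$ and the optimal solution is taken to be extreme, as the derivation preceding that theorem shows. Extremality is needed. In Example 1, use the degrees in the forest $\{10,20,34,35\}$ as supplies and demands. Then every $\theta\in[3,6]$ gives an optimal solution.

## 6 Building a label-connected tree

For a spanning tree $T$ of $G$, the equations $\beta_0=-1$ and $\beta_j+w_{ij}\beta_i=0$ for $ij\in T$ have a unique solution, found by following the paths from node $0$. We say that $T$ *induces* this $\beta$. The tree is *feasible* if $\beta^{\mathsf T}t\ge0$ is valid for $C$. It is *label-connected* if each of its edges can be assigned one of its labels so that, for every label used, the edges assigned that label form a connected graph.

**Theorem 3** *For $\beta$ with $\beta_0=-1$, the following are equivalent:*

1. *$\beta^{\mathsf T}t\ge0$ is facet-defining for $C$;*
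2. *$\beta$ is induced by a feasible spanning tree;*
3. *$\beta$ is induced by a label-connected feasible spanning tree.*

*Proof* A spanning tree $T$ is feasible and induces $\beta$ exactly when $\beta\in B_2$ and $T\subseteq G_\beta$. By Theorem 1, it remains to find a label-connected spanning tree in $G_\beta$ when $\beta\in B_2$ and $G_\beta$ is connected.

Start from the tree consisting of node $0$, and let $R$ denote the current node set. While $R\ne\mathcal N_0$, choose a tight edge from some $v\in R$ to some $x\notin R$, and a label $l$ of this edge. By Lemma 1, $v,x\in S_l$. The set

$$U=\{v\}\cup(S_l\setminus R)$$

contains $v$ and $x$, so it meets both sides of $G$ and induces a connected complete bipartite graph. By Lemma 1 again, all edges of this graph are tight and have label $l$. Add a spanning tree of this graph, and assign label $l$ to its edges. The result is a tree because $U\cap R=\{v\}$.

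After this step $S_l\subseteq R$, so label $l$ is never chosen again. Each label is thus assigned in at most one step, and to a connected set of edges. □

*Remark 2* For a nontrivial facet, every node lies on a tight edge and hence in some $S_l$. Lemma 1 then gives $\beta_k=\max_l u_lf_{lk}$ for all $k$. The multipliers of the facet can thus be read off without constructing a tree; compare [9, Proposition 15].

*Example 1 (continued)* For $\beta^6$, we have $u_1=1$, $u_2=2$, $S_1=\{0,1,2\}$ and $S_2=\{1,2,3,4,5\}$. The tree $\{10,20,14,34,25\}$ induces $\beta^6$ but is not label-connected. The construction above first adds $10$ and $20$ with label 1. Taking $v=1$, it can then add $14$, $15$ and $34$ with label 2. □

## 7 Strengthening a valid inequality to a facet

Let $\beta\in B_1$ be positive on $\mathcal I_+$ and negative on $\mathcal I_-$. Define the gaps $g_{ij}=\log(-w_{ij}\beta_i/\beta_j)\ge0$. The rescaled vector $(\exp(y_k)\beta_k)_{k\in\mathcal N_0}$ lies in $B_1$ if and only if

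$$y_j-y_i\le g_{ij}\qquad\text{for all } ij,\tag{4}$$

and its tight edges are those for which equality holds. The following is Algorithm 1 of [9], a variant of Prim's algorithm [11], in our notation. We use $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**Algorithm 1**

1. Set $R=\{0\}$ and $y_0=\tau=0$. Set $\operatorname{key}[i]=-g_{i0}$ for all $i$, and $\operatorname{key}[j]=+\infty$ for all $j\ne0$.
2. While $R\ne\mathcal N_0$, do the following.
   - Let $a=\max_{i\notin R}\operatorname{key}[i]$ and $b=\min_{j\notin R}\operatorname{key}[j]$.
   - If $b-\tau\le\tau-a$, choose a node $k$ attaining $b$. Otherwise, choose one attaining $a$.
   - Set $\tau$ and $y_k$ to $\operatorname{key}[k]$, and add $k$ to $R$.
   - If $k\in\mathcal I_-$, set $\operatorname{key}[i]=\max\{\operatorname{key}[i],\,y_k-g_{ik}\}$ for all $i\notin R$. Otherwise, set $\operatorname{key}[j]=\min\{\operatorname{key}[j],\,y_k+g_{kj}\}$ for all $j\notin R$.
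3. Return $(\exp(y_k)\beta_k)_{k\in\mathcal N_0}$.

Let $m$ be the number of edges of $G$. As in [9], the weights are part of the input. We count real operations at unit cost.

**Theorem 4** *Let $\beta^{\mathsf T}t\ge0$ be valid for $C$, with $\beta\ne0$. An inequality defining a facet that contains $F_\beta$ can be computed in time $O(m+n\log n)$. The facet is nontrivial if $\beta$ has a negative entry. If $\beta$ is positive on $\mathcal I_+$ and negative on $\mathcal I_-$, Algorithm 1 returns such an inequality within this time.*

The proof is given in the Appendix.

*Example 1 (continued)* Starting from $\beta^5$, nodes $1$ and $2$ enter $R$ with $\tau=0$. Then $a=\log\frac35$ and $b=\log\frac65$. The algorithm moves $\tau$ to $b$ and eventually returns $\beta^6$. □

## 8 Conclusion

The facet characterization of [9] follows from comparing an inequality with each disjunct through one ratio test. The value of the test certifies validity, and its ties identify all tight edges with the corresponding label. Counting components then decides whether the inequality defines a facet. Adding the sets of ties one at a time produces a label-connected tree.

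## A Appendix: Proof of Theorem 4

*Proof* We first reduce to the sign pattern required by the algorithm.

Suppose that $\beta\ge0$, and choose $k$ with $\beta_k>0$. Then $t_k=0$ on $F_\beta$. If some $i'\in\mathcal I_+$ differs from $k$, the generators $e_i$ ($i\in\mathcal I_+$) and $r^{i'j}$ ($j\in\mathcal I_-$) form a basis in which exactly one vector has a nonzero $k$th entry. Thus $t_k\ge0$ defines a facet containing $F_\beta$. If instead $\mathcal I_+=\{k\}$, every generator has a positive $k$th entry, so $F_\beta=\{0\}$. We then return $t_0\ge0$, which defines a facet by the preceding argument.

Otherwise, $\beta$ is a cut. Replace each nonnegative $\beta_j$ by $-\min_i w_{ij}\beta_i<0$. The vector stays in $B_1$. No tight edge is lost, since such a node $j$ was on none. By Proposition 2, the new face contains the old one.

We now analyze Algorithm 1. At each stage, extend $y$ by the common value $\tau$ outside $R$. Initially $y=0$, which satisfies (4). We show that each iteration preserves (4), keeps tight edges tight, and keeps $R$ connected by tight edges.

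For nodes outside $R$, the updates maintain

$$\operatorname{key}[i]=\max_{j\in R}\,(y_j-g_{ij}),\qquad \operatorname{key}[j]=\min_{i\in R}\,(y_i+g_{ij}).$$

Changing $\tau$ affects only the edges that leave $R$. Their constraints in (4) say exactly that $\tau\in[a,b]$. Since some edge of $G$ leaves $R$, at least one endpoint is finite. The iteration moves $\tau$ to the nearer endpoint. This preserves (4) and makes an edge between $R$ and the chosen node tight. If an edge leaving $R$ was tight already, then $\tau$ was an endpoint and does not move. Hence no tight edge is lost.

At termination, the tight graph is connected and contains $G_\beta$. By Proposition 2, the output defines a nontrivial facet containing $F_\beta$.

The reduction and the computation of the gaps take time $O(m)$. Store the keys of $\mathcal I_+\setminus R$ in a max-heap and those of $\mathcal I_-\setminus R$ in a min-heap. There are $O(n)$ insertions, inspections of the top, and extractions. There are $O(m)$ updates, each moving a key toward the top of its heap. In a Fibonacci heap, an extraction takes amortized time $O(\log n)$ and each of the other operations takes amortized time $O(1)$ [7]. The total is $O(m+n\log n)$. □
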